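# Optimal Randomized Smoothing for Wasserstein Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing certifies a classifier by making nearby inputs hard to tell apart. To be of any use, it must also keep distant inputs distinguishable. The smallest possible ratio between these two distances is known for $\ell_p$ attacks. For Wasserstein attacks on $n\times n$ images, the only known lower bound was that the ratio is unbounded, with no rate. We show that it is $\Theta(\log\min\{n,1/r\})$ at radius $r$. The lower bound holds for every smoothing scheme, additive or not. It comes from a theorem about all norms: if the attack budget is shared among polynomially many copies of a normed space $X$, then the optimal ratio is the $L_1$ distortion of $X$ up to constants, and uniform additive noise on a convex body attains it. This is a finite, quantitative form of a theorem of Kalton, which Andoni, Krauthgamer and Razenshteyn left open. It also follows that locality-sensitive hashing and constant-size sketching of the planar earth mover's distance require approximation $\Omega(\log n)$, matching constructions from 2002–2003.

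## 1 Introduction

Accurate image classifiers can often be fooled by small changes to their input [1]. Randomized smoothing [2, 3, 4] gives provable protection against such changes. It replaces the input $x$ by a sample from a distribution $Q_x$ and returns the most likely output of a base classifier. If $Q_x$ and $Q_y$ are close, then the two inputs receive nearly the same votes, whatever the base classifier is.

The same mechanism destroys information. Yang et al. [5] therefore call a scheme *useful* if it makes inputs within distance $r$ similar while keeping inputs beyond distance $R$ distinguishable. We call $R/r$ the *gap* of the scheme. The least gap measures how well a threat model can be served by any choice of noise. Yang et al. bound it below by the cotype 2 constant of the norm, which gives the right order for $\ell_p$.

A standard threat model outside this family is the Wasserstein attack, which moves pixel mass across the image [6, 7]. Here the best lower bound we know of follows from Andoni, Krauthgamer and Razenshteyn [8], and says only that the gap tends to infinity with the resolution. Their argument passes through an infinite-dimensional theorem of Kalton [9] and gives no rate. They leave a finite, quantitative version open. We prove one, and obtain three results.

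- For every $d$-dimensional normed space $X$, we determine the optimal gap of the $\ell_1$-sum of $d^{13}$ or more copies of $X$. Uniform additive noise on a convex body is optimal, up to an absolute constant, among all schemes (Theorem 4).
- For Wasserstein attacks of radius $r$, we show that the optimal gap is $\Theta(\log\min\{n,1/r\})$. The dependence on the confidence parameters is also tight (Theorem 6).
- We deduce tight lower bounds for locality-sensitive hashing and constant-size sketching of the planar earth mover's distance (Corollary 7).

## 2 Background and Related Work

The limits of smoothing for $\ell_p$ with $p>2$ were established in [5, 10, 11]. Wasserstein attacks were introduced in [6]. Levine and Feizi [7] certify against them by adding Laplace noise to the flows between adjacent pixels. We compare with their scheme in Section 6.

The planar Wasserstein distance embeds into $L_1$ with distortion $O(\log n)$, through quadtrees [12, 13] or wavelets [14]. Naor and Schechtman [15] proved a lower bound of $\Omega(\sqrt{\log n})$. Gartland and Ostrovskii [16] improved it to $\Omega(\log n)$; see also [17]. These lower bounds do not apply to smoothing, hashing or sketching. An embedding must preserve distances at every scale, whereas those tasks only separate distances below $r$ from distances above $R$.

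For such single-threshold problems, lower bounds were known when the ground space is a high-dimensional cube [18]. In the plane, sketches of about $n^{\varepsilon}$ bits achieve approximation $O(1/\varepsilon)$ [19], and [8] shows that size and approximation cannot both be constant.

Our proof uses several existing ideas. Averaging a kernel over translations is due to Aharoni, Maurey and Mityagin [20]. The link between $L_1$ norms and 1-stable laws is classical [21]. The use of Jensen's inequality to compare two noise levels follows O'Donnell, Wu and Zhou [22]. The new step is to show that a comparison between two 1-stable laws survives truncation to a polynomial range of scales. The truncated laws then serve as a near and a far perturbation.

## 3 Preliminaries

### 3.1 Notation

Logarithms are natural unless a base is shown. Throughout, $X$ is a real normed space of dimension $d\ge2$, with unit sphere $S$ and dual $X^*$. We write $\ell_1^m(X)$ for $X^m$ with the norm $\sum_i\|x_i\|$. It models an attacker who divides one budget among $m$ parts of the input.

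The *$L_1$ distortion* $c_1(X)$ is the least $C$ for which some linear map $A:X\to L_1$ satisfies $\|x\|/C\le\|Ax\|_1\le\|x\|$. We fix an Auerbach basis $e_1,\dots,e_d$ of $X$, that is, a basis of unit vectors whose coordinate functionals $e_j^*$ have norm one.

### 3.2 Wasserstein Distance

Let $n$ be a power of two. The pixels are the points of $\{0,1/n,\dots,1\}^2$, with the $\ell_1$ ground distance. An image is a probability vector on the pixels, and $\mathcal I_n$ is the set of images. By Kantorovich duality, the Wasserstein (earth mover's) distance is $W(x,y)=\|x-y\|_W$, where for a zero-sum vector $v$,
$$\|v\|_W=\max\{\langle g,v\rangle: g\text{ is 1-Lipschitz}\}.$$
We write $T_q$ for the space of zero-sum vectors on the integer grid $\{0,\dots,q-1\}^2$, normed by the same formula.

### 3.3 Smoothing Schemes

**Definition 1 (Sensitive kernel).** Let $0<r\le R$ and $0<p_2<p_1<1$. A positive semidefinite kernel $k:\mathcal X^2\to[0,1]$ on a metric space is *$(r,R,p_1,p_2)$-sensitive* if
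$$\operatorname{dist}(x,y)\le r\ \Rightarrow\ k(x,y)\ge p_1,\qquad \operatorname{dist}(x,y)\ge R\ \Rightarrow\ k(x,y)\le p_2 .$$
We write $\kappa=\log p_2/\log p_1>1$.

**Definition 2 (Useful scheme).** A *smoothing scheme* is any family of distributions $(Q_x)_{x\in\mathcal X}$ on a common space. It is *$(r,R,p_1,p_2)$-useful* if its overlap $1-\mathrm{TV}(Q_x,Q_y)$ is $(r,R,p_1,p_2)$-sensitive.

The overlap is always positive semidefinite, because it equals $\int\min(dQ_x,dQ_y)$ and $\min(a,b)=\int_0^\infty 1_{t<a}1_{t<b}\,dt$.

Definition 2 is the total variation form of the definition in [5]. The first condition gives a certificate by the usual data-processing argument [2, 3]. Within distance $r$, no class probability moves by more than $1-p_1$, so a class that leads by more than $2(1-p_1)$ stays on top. The second condition says that every distant pair can still be separated by some base classifier.

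## 4 Optimal Noise for General Norms

Our lower bound constructs two random perturbations, one short and one long. Every kernel will find the long one at least as hard to detect as the short one. We start from the dual description of $L_1$ distortion.

A *$D$-witness* for $X$ is a pair of probability measures $\alpha,\beta$ on $S$ such that
$$D\int|f(x)|\,d\beta(x)\le\int|f(x)|\,d\alpha(x)\qquad\text{for all }f\in X^*. \tag{1}$$

**Lemma 1.** *A $D$-witness exists for every $0<D<c_1(X)$. Every $D$-witness has $D\le d$, and $c_1(X)\le d$.*

Since $\int_0^\infty(1-\cos tu)\,t^{-2}dt=\frac\pi2|u|$, inequality (1) compares the characteristic functions of two 1-stable laws. Those laws have jumps of all sizes, and the sum of their jump lengths is infinite. We therefore truncate, and define
$$g_{a,b}(u)=\int_a^b(1-\cos tu)\,\frac{dt}{t^2}.$$
The next lemma shows that the comparison still holds for every $f$, provided that the right side uses a polynomially wider range of jumps and includes the basis directions.

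**Lemma 2.** *Let $(\alpha,\beta)$ be a $D$-witness, let $P=d^5$, and let $\bar\alpha=\frac12\alpha+\frac1{2d}\sum_j\delta_{e_j}$. For all $0<a<b$ and $f\in X^*$,*
$$D\int g_{a,b}(f(x))\,d\beta(x)\le 900\int g_{a/P,\,bP}(f(x))\,d\bar\alpha(x).$$

Polynomially many jumps now suffice. In a sum of polynomially many copies of $X$, a constant fraction of them land alone in their copy, so their lengths add.

To cover bounded and quantized inputs, we say that $\mathcal X$ *contains a ball $B$ up to error $\delta$* if some Borel map $\pi:B\to\mathcal X$ with finite range satisfies $|\operatorname{dist}(\pi u,\pi v)-\|u-v\||\le\delta$ for all $u,v\in B$.

**Theorem 3.** *Let $X$ have a $D$-witness and let $m\ge60\,d^{11}R/r$. Suppose that $\mathcal X$ contains the ball of radius $\rho$ in $\ell_1^m(X)$ up to error $r/2$, and that $\eta:=e^{-d}+mdr/\rho\le1$. If $\mathcal X$ has an $(r,R,p_1,p_2)$-sensitive kernel, then*
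$$p_2+e^{-d}\ \ge\ \big((1-\eta)\,p_1\big)^{\theta},\qquad \theta=\max\Big\{1,\ \frac{10^5R}{Dr}\Big\}.$$

In particular, if $R/r\le10^{-5}D$, then $p_2$ cannot be appreciably smaller than $p_1$. This gives the characterization.

**Theorem 4.** *Fix $0<p_2<p_1<1$. Let $d$ be at least a constant depending only on $p_1,p_2$, and let $m\ge d^{13}$.*

*(a) Every $(r,R,p_1,p_2)$-sensitive kernel on $\ell_1^m(X)$, and hence every useful scheme, has $R/r\ge10^{-6}\,\kappa\,c_1(X)$.*

*(b) If $p_1\ge1/2$, then for every $r$ there is a convex body such that adding uniform noise from it is $(r,R,p_1,p_2)$-useful with $R/r\le2\kappa\,c_1(X)$.*

Part (b) follows from known convex geometry. The contribution is part (a).

## 5 Optimal Wasserstein Smoothing

Algorithm 1 combines a multiscale $\ell_1$ embedding, in the spirit of [13, 14], with the uniform-noise certificate of [23].

Let $V_j=\{0,2^{-j},\dots,1\}^2$ for $j\ge0$, and let $V_{-1}=\emptyset$. For $z\in V_j$, define the bilinear hat function $\varphi_{j,z}(y)=\prod_{i=1}^2(1-2^j|y_i-z_i|)_+$.

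> **Algorithm 1: Certified Wasserstein classifier**
>
> **Input:** an image $x$, a radius $r\le1/2$, a level $p_1$, and a base classifier $h$.
>
> 1. Set $J=\min\{\log_2n,\lceil\log_2(1/r)\rceil\}$ and $\omega=2(J+1)r/(1-p_1)$.
> 2. Compute $(Ax)_{j,z}=2^{-j}\langle\varphi_{j,z},x\rangle$ for $0\le j\le J$ and $z\in V_j\setminus V_{j-1}$.
> 3. Let $Q_x$ be the law of $Ax+U$, where $U$ has independent coordinates uniform on $[-\omega/2,\omega/2]$.
> 4. Return the most likely class of $h$ under $Q_x$. If its probability leads the next by $\Delta$, certify all attacks of size less than $\omega\Delta/(4(J+1))$.

When $2^J=n$, the map $A$ is invertible, and the scheme is equivalent to the additive noise $x+A^{-1}U$.

To show that Algorithm 1 is optimal, we need a witness for the grid. The following lemma is the dual form of the distortion bound of [16] and is not new. We include a short proof, based on a Sobolev inequality as in [15, 16, 17].

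**Lemma 5.** *If $q=2^L$ with $L\ge1$, then $T_q$ has an $(L/448)$-witness.*

An image has room for polynomially many separated copies of a polynomially smaller grid. Passing to that smaller grid costs only a constant factor in $\log n$, so Theorem 3 gives a tight bound.

**Theorem 6.** *Fix $0<p_2<p_1<1$, and let $\Lambda=\min\{n,1/r\}$ be at least a constant depending only on $p_1,p_2$.*

*(a) Every $(r,R,p_1,p_2)$-sensitive kernel on $(\mathcal I_n,W)$, and hence every useful scheme, has*
$$R/r\ \ge\ c\,\kappa\log_2\Lambda ,$$
*where $c>0$ is an absolute constant. The same holds on any subset that comes within distance $r/8$ of every image.*

*(b) If $p_1\ge1/2$, then the scheme of Algorithm 1 is $(r,R,p_1,p_2)$-useful with $R/r\le36\,\kappa\log_2\Lambda$.*

**Quantized inputs.** Part (a) applies to clouds of $N$ equally weighted pixels once $N\ge Cr^{-3}$, for an absolute constant $C$. Indeed, any image can be moved onto $O(r^{-2})$ pixels at cost $r/16$. Rounding its masses to multiples of $1/N$ then costs $O(r^{-2}/N)$.

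### 5.1 Hashing and Sketching

A *$b$-bit sketch with approximation $K$* for a norm is a shared random map to $\{0,1\}^b$. From the sketches of $x$ and $y$ one must distinguish $\|x-y\|\le1$ from $\|x-y\|>K$ with probability $2/3$.

**Corollary 7.**

*(a) Under the assumptions of Theorem 6, suppose that a random hash function on $\mathcal I_n$ has collision probability at least $p_1$ at distances up to $r$, and at most $p_2$ at distances of $Kr$ or more. Then its exponent satisfies $\log p_1/\log p_2\ge c\log_2\Lambda/K$. In particular, $K\ge c\log_2\Lambda$.*

*(b) Every $b$-bit sketch with approximation $K$ for $\|\cdot\|_W$ has $bK=\Omega(\log n)$.*

*(c) Let $0<p<1$ and $m\ge d^{13}$. If $\ell_1^m(X)$ embeds linearly into $L_p$ with distortion $K$, then $c_1(X)=O(2^{1/p}K)$.*

Part (a), and part (b) for constant $b$, match the quadtree constructions of [12, 13].

## 6 Comparison to [7] and [8]

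The main theorem of [8] turns a sketch into an embedding into $\ell_p$ with $p<1$. Converting this directly into an $L_1$ embedding loses a factor of order $\log d$, which for the Wasserstein norm is the entire bound. The authors avoid that loss by assuming sketches for $\ell_1^m(X)$ for *all* $m$ and invoking Kalton's theorem, so no rate survives. Our results differ in three ways. (i) We need only $m=d^{13}$. (ii) We obtain the optimal dependence on $p_1$ and $p_2$. (iii) We allow bounded, quantized inputs at a prescribed radius.

The scheme of [7] has gap $\Omega(n)$ when $r\le1/n$, for fixed $p_1,p_2$. To see this, let $\sigma$ be the scale of its Laplace noise. An attack of size $r$ can move mass $nr$ across one edge. Each pixel receives at most four noise terms, so Chebyshev's inequality forces $\sigma=\Omega(nr)$. Now move total mass $w\le1$ evenly from the first column to the last. This has Wasserstein cost $w$ and shifts each horizontal flow by $w/(n+1)$. The resulting Kullback–Leibler divergence is at most $w^2/(2\sigma^2)$, so Pinsker's inequality gives $R=\Omega(nr)$. Algorithm 1 reduces this gap to $O(\log n)$. The comparison concerns worst-case distinguishability, and we make no claim about accuracy on particular data sets.

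## 7 Conclusions

We have determined the best gap that randomized smoothing can achieve against Wasserstein attacks, and against large $\ell_1$-sums of any norm. In both cases uniform noise in suitable linear coordinates is optimal up to a constant. We have not tried to optimize the constants.

Three questions remain. Our lower bound concerns schemes that separate all distant pairs, and a scheme tailored to one data distribution may do better. For sketches with many bits, our bound is far from the upper bound of [19]. Finally, we do not know whether Theorem 4(a) holds with $m=1$. That question is closely tied to Kwapień's problem on Banach subspaces of $L_0$ (see [8, 9]).

## A Proof of Lemma 1

The Auerbach basis gives $\|x\|\le\sum_j|e_j^*(x)|\le d\|x\|$. Hence $c_1(X)\le d$. Summing (1) over $f=e_1^*,\dots,e_d^*$ gives $D\le d$.

Now let $D<c_1(X)$. For a probability measure $\mu$ on the unit sphere of $X^*$, put $N_\mu(x)=\int|f(x)|\,d\mu(f)$. This is a nonzero seminorm induced by a linear map into $L_1$, so $\max_SN_\mu>D\min_SN_\mu$. Thus for every $\mu$, some pair $(\alpha,\beta)$ makes
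$$\int N_\mu\,d\alpha-D\int N_\mu\,d\beta$$
positive. This payoff is affine and weak\* continuous in each of $\mu$ and $(\alpha,\beta)$, and both range over compact convex sets. By the minimax theorem, a single pair makes it nonnegative for all $\mu$. Taking $\mu$ to be a point mass gives (1). ∎

## B Proof of Lemma 2

Define $h_{a,b}(u)=\min\{bu^2,|u|,1/a\}$. We first show that
$$g_{a,b}\le2h_{a,b},\qquad\text{and}\qquad g_{a,b}\ge h_{a,b}/224\quad\text{if }b\ge2a. \tag{2}$$

The upper bound holds because $g_{a,b}(u)$ is at most each of $bu^2/2$, $\pi|u|/2$ and $2/a$.

For the lower bound, let $u\neq0$ and $\tau>0$, and put $y=\tau u/2$. We have $\int_\tau^{2\tau}\cos tu\,dt\le\tau|\sin y|/|y|$ and $1-|\sin y|/|y|\ge\frac17\min\{y^2,1\}$. Therefore
$$g_{\tau,2\tau}(u)\ge\frac1{4\tau^2}\int_\tau^{2\tau}(1-\cos tu)\,dt\ge\frac1{112}\min\{\tau u^2,1/\tau\}.$$
Take $\tau$ to be the point of $[a,b/2]$ closest to $1/|u|$. The last minimum is then $1/a$, $|u|$ or $bu^2/2$, which proves (2).

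Write $h=h_{a,b}$, $H=h_{a/P,\,bP}$ and $M=\max_j|f(e_j)|$. Then $|f(x)|\le dM$ on $S$. We claim that
$$D\int h(f(x))\,d\beta\ \le\ \int H(f(x))\,d\alpha+\frac{H(M)}d. \tag{3}$$
Recall that $D\le d$ and $P=d^5$. There are three cases.

*Case 1: $M\ge P/(ad)$.* Here $H(M)\ge P/(ad)$, so $H(M)/d\ge d^3/a$. The left side of (3) is at most $d/a$.

*Case 2: $M\le d/(bP)$.* Here $P/a\ge M\ge bPM^2/d$, so $H(M)/d\ge bPM^2/d^2=d^3bM^2$. The left side of (3) is at most $Db(dM)^2\le d^3bM^2$.

*Case 3: $d/(bP)<M<P/(ad)$.* Here $H(M)=M$, and $|f(x)|\le P/a$ on $S$. Every $u$ with $|u|\le P/a$ satisfies $|u|\le H(u)+1/(bP)$. Using $h(u)\le|u|$ and (1),
$$D\int h(f(x))\,d\beta\le\int|f(x)|\,d\alpha\le\int H(f(x))\,d\alpha+\frac1{bP}.$$
Since $1/(bP)<M/d$, this proves (3).

The right side of (3) is at most $2\int H(f(x))\,d\bar\alpha$. Applying (2) to both sides gives the lemma, with constant $2\cdot2\cdot224\le900$. ∎

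## C Proof of Theorem 3

**Step 1: a translation-invariant kernel.** Let $B$ be the ball and $\pi$ the given map. Since $\pi$ has finite range, there is a simple function $F$ from $B$ to a Euclidean space with $k(\pi u,\pi v)=\langle F(u),F(v)\rangle$. Extend $F$ by zero, and set
$$\phi(v)=\frac1{\operatorname{vol}B}\int\langle F(u),F(u+v)\rangle\,du .$$
Then $0\le\phi\le1$. By Plancherel's theorem, for every $v$,
$$\phi(v)=\int\cos\langle f,v\rangle\,d\nu(f), \tag{4}$$
where $\nu$ is a nonnegative measure on $(X^*)^m$ of mass $\phi(0)\le1$.

The set $B\cap(B-v)$ contains the ball of radius $\rho-\|v\|$, whose relative volume is at least $1-md\|v\|/\rho$. Sensitivity of $k$ therefore gives
$$\|v\|\le r/2\ \Rightarrow\ \phi(v)\ge(1-mdr/\rho)\,p_1,\qquad\|v\|\ge2R\ \Rightarrow\ \phi(v)\le p_2. \tag{5}$$

**Step 2: two perturbations.** Given a probability measure $\sigma$ on $S$, an interval $[a,b]$ and $\lambda>0$, define a random vector $Z\in\ell_1^m(X)$ with independent blocks. For each block, draw a Poisson process of pairs $(t,x)\in[a,b]\times S$ with intensity $\frac\lambda m\,t^{-2}dt\,d\sigma(x)$. The block is the sum of the jumps $\pm tx$, with independent uniform signs. The exponential formula for Poisson processes gives
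$$\mathbb E\cos\langle f,Z\rangle=e^{-\Psi(f)},\qquad\Psi(f)=\frac\lambda m\sum_{i=1}^m\int g_{a,b}(f_i(x))\,d\sigma(x).$$
The expected total length of all jumps is $\lambda\log(b/a)$.

Let $P=d^5$ and $\tau=r/(12d)$. We use two such vectors.

| | $\sigma$ | $[a,b]$ | $\lambda$ |
|---|---|---|---|
| $Z_{\rm near}$ | $\bar\alpha$ | $[\tau/P^3,\ \tau]$ | $r/(12\log P)$ |
| $Z_{\rm far}$ | $\beta$ | $[\tau/P^2,\ \tau/P]$ | $8R/\log P$ |

The ratio of the two values of $\lambda$ is $96R/r$. Applying Lemma 2 to each $f_i$ gives
$$\Psi_{\rm far}(f)\le\frac{96\cdot900\,R}{Dr}\,\Psi_{\rm near}(f)\le\theta\,\Psi_{\rm near}(f)\qquad\text{for every }f .$$
We have $\theta\ge1$, and $\nu$ has mass at most one. So (4) and Jensen's inequality yield
$$\mathbb E\phi(Z_{\rm far})\ge\int e^{-\theta\Psi_{\rm near}}\,d\nu\ge\Big(\int e^{-\Psi_{\rm near}}\,d\nu\Big)^{\theta}=\big(\mathbb E\phi(Z_{\rm near})\big)^\theta. \tag{6}$$

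**Step 3: the near perturbation is short.** Let $Y$ be the total length of its jumps, so that $\|Z_{\rm near}\|\le Y$ and $\mathbb EY=r/4=3d\tau$. Each jump has length at most $\tau$, and $2^y-1\le y$ on $[0,1]$. Hence $\mathbb E\,2^{Y/\tau}\le e^{3d}$. By Markov's inequality,
$$\Pr(\|Z_{\rm near}\|>r/2)\le(e/4)^{3d}\le e^{-d}.$$
Together with (5) and $\phi\ge0$, this gives $\mathbb E\phi(Z_{\rm near})\ge(1-\eta)p_1$.

**Step 4: the far perturbation is long.** By the assumption on $m$, the expected number of jumps in one block is
$$\gamma\le\frac{8R}{m\log P}\cdot\frac{P^2}{\tau}=\frac{96\,d^{11}R}{mr\log P}\le\frac12.$$
Let $Y_i$ be the norm of block $i$ if that block has exactly one jump, and zero otherwise. The $Y_i$ are independent, lie in $[0,\tau]$, and satisfy $\sum_iY_i\le\|Z_{\rm far}\|$. Their total mean is $8Re^{-\gamma}\ge4R$. By the multiplicative Chernoff bound,
$$\Pr(\|Z_{\rm far}\|<2R)\le e^{-4R/(8\tau)}\le e^{-d}.$$
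Together with (5) and $\phi\le1$, this gives $\mathbb E\phi(Z_{\rm far})\le p_2+e^{-d}$.

Substituting the conclusions of Steps 3 and 4 into (6) proves the theorem. ∎

## D Proof of Theorem 4

**(a)** Suppose that $R/r<10^{-6}\kappa\,c_1(X)$. Lemma 1 gives a witness with $D=c_1(X)/2$, and it also gives $R/r\le\kappa d$. Thus $m\ge d^{13}\ge60d^{11}R/r$ once $d\ge60\kappa$.

The space contains each of its balls up to error $r/2$: partition the ball into finitely many Borel cells of diameter at most $r/4$, and map each cell to one of its points. Choose $\rho$ so that $\eta=2e^{-d}$.

In Theorem 3 we have $\theta\le\theta_0:=\max\{1,\kappa/5\}<\kappa$. Hence
$$p_2+e^{-d}\ge\big((1-\eta)p_1\big)^{\theta_0}. \tag{7}$$
Since $p_1^{\theta_0}>p_1^\kappa=p_2$, inequality (7) fails once $e^{-d}$ and $\eta$ are small enough in terms of $p_1,p_2$.

**(b)** Apply an optimal $L_1$ embedding of $X$ to each block and rescale. This gives a norm $N$ on $\mathbb R^{md}$, isometric to a subspace of $L_1$, with
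$$\frac{1-p_1}{r\,c_1(X)}\,\|v\|\le N(v)\le\frac{1-p_1}{r}\,\|v\|.$$

We use a standard consequence of Minkowski's existence theorem [24]: every such norm is the support function of a projection body. That is, $N(v)=\|v\|_2\operatorname{vol}_{md-1}(K|v^\perp)$ for some symmetric convex body $K$, where $K|v^\perp$ denotes orthogonal projection. After dilating $K$, we may assume instead that
$$N(v)=\|v\|_2\operatorname{vol}_{md-1}(K|v^\perp)/\operatorname{vol}K .$$

For uniform noise on $K$, the overlap at displacement $tv$ is $o(t)=\operatorname{vol}(K\cap(K+tv))/\operatorname{vol}K$. A chord of length $l$ parallel to $v$ contributes $(l-t\|v\|_2)_+$ to this intersection. So $o$ is convex on $t\ge0$, with $o(0)=1$ and $o'(0^+)=-N(v)$. It is also log-concave, by the Brunn–Minkowski inequality. Therefore
$$1-N(v)\le o(1)\le e^{-N(v)}.$$
This estimate is due to [25], and is used for random partitions in [26]. It shows that the scheme is useful with
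$$\frac Rr=\frac{c_1(X)\log(1/p_2)}{1-p_1}\le2\kappa\,c_1(X),$$
because $\log(1/p_1)\le2(1-p_1)$ for $p_1\ge1/2$. ∎

## E Proof of Lemma 5

Functionals on $T_q$ are given by functions $f$ on the grid. Let $\|\nabla f\|_1$ be the sum of $|f(z)-f(z')|$ over the grid edges $zz'$. Let $\alpha$ be uniform on the unit vectors $\delta_z-\delta_{z'}$, one for each edge. There are fewer than $2q^2$ edges, so
$$\int|\langle f,x\rangle|\,d\alpha\ge\|\nabla f\|_1/(2q^2). \tag{8}$$

**The measure $\beta$.** For each $w\in\{1,2,4,\dots,q/2\}$, tile the grid by squares $Q$ of side $2w$. Let $\psi_Q$ equal $1$ on the left half of $Q$, $-1$ on the right half, and $0$ elsewhere. For signs $\varepsilon_Q$, put $v=\sum_Q\varepsilon_Q\psi_Q$. Let $\beta$ be the law of $v/\|v\|$ when $w$ and the signs are uniform and independent.

We claim that $\|v\|\ge q^2w/32$. Let $\zeta(z)$ be the distance in $\mathbb Z^2$ from $z$ to the complement of the half-square containing it. The function $v\zeta/2$ changes by at most one along each edge, so it is 1-Lipschitz. Hence $\|v\|\ge\frac12\sum_z\zeta(z)$. At least a quarter of the points have $\zeta(z)\ge w/4$, and the claim follows.

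Averaging over the signs and using the Cauchy–Schwarz inequality,
$$\int|\langle f,x\rangle|\,d\beta\le\frac{32}{Lq^2}\,\Sigma(f),\qquad\Sigma(f):=\sum_w\frac1w\Big(\sum_Q\langle f,\psi_Q\rangle^2\Big)^{1/2}. \tag{9}$$

**The Sobolev inequality.** We show that $\Sigma(f)\le7\|\nabla f\|_1$. The seminorm $\Sigma$ vanishes on constants, and $\|\nabla f\|_1=\int\|\nabla1_{\{f>y\}}\|_1\,dy$. So it suffices to treat $f=1_E$. Let $t\ge1$ be the number of edges cut by $E$.

After possibly replacing $E$ by its complement, we have $|E|\le t^2$. This is trivial if $t\ge q$. Otherwise, some row and some column contain no cut edge. They intersect, so we may assume that both avoid $E$. Then every row or column that meets $E$ contains a cut edge, and so $|E|\le t^2$. Consequently
$$\sum_Q|\langle1_E,\psi_Q\rangle|\le t^2 .$$

Next, let $t_Q\le2w$ be the number of rows of $Q$ on which $1_E$ is not constant. Only these rows contribute to $\langle1_E,\psi_Q\rangle$, and each contributes at most $w$ in absolute value. Since $\sum_Qt_Q\le t$,
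$$\sum_Q\langle1_E,\psi_Q\rangle^2\le w^2\sum_Qt_Q^2\le2w^3t .$$

Using the second bound for $w\le t$ and the first for $w>t$, and summing the two geometric series,
$$\Sigma(1_E)\le\sum_{w\le t}\sqrt{2wt}+\sum_{w>t}\frac{t^2}w\le5t+2t .$$
Combining this with (8) and (9) gives (1) with $D=L/448$. ∎

## F Proof of Theorem 6

**(a)** Let $\mathcal X\subseteq\mathcal I_n$ come within distance $r/8$ of every image. Set
$$L=\lfloor(\log_2\Lambda)/66\rfloor,\qquad q=2^L,\qquad m=q^{24},\qquad n_0=4q^{13}.$$
Take $X=T_q$, so that $d=q^2-1$, and take $D=L/448$. For large $\Lambda$, the number $n_0$ divides $n$.

Place $m$ copies of the small grid among the pixels, at
$$\frac1{n_0}\Big(\{0,\dots,q-1\}^2+4q\,(i,j)\Big),\qquad0\le i,j<q^{12}.$$
For $u\in\ell_1^m(T_q)$, let $\tilde u$ be the vector that has one block of $u$ on each copy. We claim that $\|\tilde u\|_W=\|u\|/n_0$.

The upper bound is the triangle inequality. For the lower bound, work in units of $1/n_0$. Choose an optimal Lipschitz function for each block, and shift it to take values in $[-q,q]$. Distinct copies are at least $3q$ apart, so the combined function is 1-Lipschitz on their union. It extends to all pixels with the same constant, which proves the claim.

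Let $x_0$ be uniform on the $mq^2$ pixels of the copies, and put $\iota(u)=x_0+n_0\tilde u$. Each entry of $u$ is at most $\|u\|$ in absolute value, because the indicator of a point of the integer grid is 1-Lipschitz. So $\iota$ maps the ball of radius $\rho=1/(n_0mq^2)$ isometrically into $\mathcal I_n$.

Partition this ball into finitely many Borel cells of diameter at most $r/8$. Map each cell to a point of $\mathcal X$ within $r/8$ of $\iota(u)$, for one $u$ in the cell. This shows that $\mathcal X$ contains the ball up to error $r/2$. Since $r\le q^{-66}$,
$$\eta=e^{-d}+mdr/\rho\le e^{-d}+4q^{65}r\le e^{-d}+4/q .$$

Suppose that $R/r\le2\cdot10^{-6}\kappa D$. For large $\Lambda$ we then have $60d^{11}R/r\le q^{24}=m$, so Theorem 3 applies and gives (7). As $\Lambda$ grows, $e^{-d}$ and $\eta$ tend to zero, and (7) fails. Hence $R/r>2\cdot10^{-6}\kappa L/448\ge c\,\kappa\log_2\Lambda$.

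**(b)** We first show that all images $x,y$ satisfy
$$\frac{W(x,y)-4r}2\ \le\ \|A(x-y)\|_1\ \le\ 2(J+1)\,W(x,y). \tag{10}$$

Fix a level $j$ and signs $\varepsilon_z$. The function $2^{-j}\sum_{z\in V_j\setminus V_{j-1}}\varepsilon_z\varphi_{j,z}$ is continuous and piecewise bilinear, with nodal values in $[-2^{-j},2^{-j}]$. It is therefore 2-Lipschitz. So each level contributes at most $2W(x,y)$ to $\|A(x-y)\|_1$, which gives the upper bound.

For the lower bound, let $g$ be 1-Lipschitz, shifted so that $|g|\le1$. Let $I_jg=\sum_{z\in V_j}g(z)\varphi_{j,z}$ be its bilinear interpolant, with $I_{-1}g=0$. The interpolation spaces are nested, so
$$I_Jg=\sum_{j=0}^J\ \sum_{z\in V_j\setminus V_{j-1}}(g-I_{j-1}g)(z)\,\varphi_{j,z}.$$
For $j\ge1$, the value $I_{j-1}g(z)$ is an average of values of $g$ within distance $2\cdot2^{-j}$ of $z$. Thus every coefficient at level $j$, including $j=0$, has absolute value at most $2\cdot2^{-j}$. It follows that $\langle I_Jg,x-y\rangle\le2\|A(x-y)\|_1$.

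If $2^J=n$, then $I_Jg=g$ on the pixels. Otherwise $|g-I_Jg|\le2\cdot2^{-J}\le2r$. In both cases $\langle g-I_Jg,x-y\rangle\le4r$, which proves (10).

With $v=A(x-y)$, the overlap of $Q_x$ and $Q_y$ is $\prod_i(1-|v_i|/\omega)_+$. It lies between $1-\|v\|_1/\omega$ and $e^{-\|v\|_1/\omega}$. By (10),
$$\mathrm{TV}(Q_x,Q_y)\le2(J+1)\,W(x,y)/\omega .$$
This proves the certificate in Algorithm 1, and shows that the overlap is at least $p_1$ when $W(x,y)\le r$. The overlap is at most $p_2$ when $W(x,y)\ge R:=4r+2\omega\log(1/p_2)$. Finally,
$$R/r\le4+8\kappa(J+1)\le36\,\kappa\log_2\Lambda .\qquad∎$$

## G Proof of Corollary 7

**(a)** A collision probability is a positive semidefinite kernel with values in $[0,1]$. Apply Theorem 6(a).

For the other two parts, suppose that a linear map $A$ into $L_p$, with $0<p<1$, satisfies $\|v\|/K'\le\|Av\|_p\le\|v\|$. By Schoenberg's theorem, $\exp(-\|A(x-y)/r\|_p^p)$ is positive semidefinite. For every $r$, this kernel is $(r,\,2^{1/p}K'r,\,e^{-1},\,e^{-2})$-sensitive.

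**(b)** We use the main theorem of [8]: if a finite-dimensional normed space has a $b$-bit sketch with approximation $K$, then for every $0<\varepsilon<1/3$ it embeds linearly into $\ell_{1-\varepsilon}$ with distortion $O(bK/\varepsilon)$. Take $\varepsilon=1/4$, form the kernel above on $\mathcal I_n$ with $r=1/n$, and apply Theorem 6(a).

**(c)** Apply Theorem 4(a) to the kernel above with $K'=K$. If $d$ is below the absolute constant required there, use $c_1(X)\le d$ instead. ∎
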